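\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\newcommand{\R}{\mathbb R}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\htheta}{\hat{\theta}}
\newcommand{\defeq}{\stackrel{\mbox{\tiny{def}}}{=}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{A short proof of the polytope theorem \\ for SMML estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
A strict minimum message length (SMML) estimator divides the data space into regions so as to minimize the expected length of a two-part code. For exponential families with continuous sufficient statistics, Dowty used the calculus of variations to prove that these regions are convex polytopes, given explicitly by the assertions and coding probabilities. We prove the same theorem by comparing the estimator with a single competitor, obtained by moving one ball between two regions and resetting the coding probabilities. The only inequality needed is $\log t \le t-1$. Unlike the classical argument by pointwise reassignment, the proof needs no separate treatment of ties or empty regions.
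\end{abstract}

\section{Introduction}

Minimum message length inference \cite{wallace_boulton, wallace} prefers the explanation of the data that allows them to be transmitted most briefly. Its exact form, strict minimum message length (SMML), is an optimization over partitions of the data space, and this is NP-hard in general \cite{farr}. It is therefore useful to know the shape of an optimal partition in advance. For an exponential family with continuous sufficient statistics, each region is exactly the set on which one of finitely many affine functions is largest \cite[Theorem 4]{dowty}.

We know of two approaches to this theorem. Dowty \cite{dowty} computes the first and second variations of the code length when a face of the partition is deformed, and then analyses a hyperplane arrangement. As he points out, the result is essentially a case of Wallace's condition R1 \cite[p.~156]{wallace}, which says that each data point should use an assertion that encodes it most cheaply. Makalic and Schmidt \cite[Theorem 5.1]{makalic} argue directly from this rule (see also \cite[Theorem 5]{entropic}). Their argument takes only a few lines, but it concerns countable data and identifies the regions only up to ties. To obtain Dowty's theorem from it, one must also deal with ties on sets of positive measure and with regions that the rule might empty. Related optimality conditions and convexity results are known for entropy-constrained quantizers \cite{chou, gyorgy}.

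This paper replaces these separate steps by one comparison. The ideas behind it are classical. Moving a small piece of one cluster to another and then refitting is Hartigan's method for $k$-means \cite{hartigan, telgarsky}. The use of refitting to exclude ties is the zero-probability boundary argument of quantization theory \cite{lloyd, gersho}. Our contribution is the observation that, if the piece is a suitable ball and only the coding probabilities are refitted, then no other optimality condition is needed.

Section \ref{S:review} gives the definitions. Section \ref{S:transfer} makes the comparison and Section \ref{S:convex} deduces the theorem. Section \ref{S:compare} sets this proof beside the earlier ones, and Section \ref{S:conclusion} is a summary.

\section{Exponential families and their SMML estimators}
\label{S:review}

We work in the setting of \cite{dowty}. The data space $\cX$ and the natural parameter space $\Theta$ are open subsets of $\R^d$, where $d \ge 1$, and the model has densities
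$$ f(x|\theta) = \exp(x \cdot \theta - \psi(\theta))\, h(x), \qquad x \in \cX,\ \theta \in \Theta, $$
with $h>0$. A prior $\pi$ gives the marginal density $r(x) \defeq \int_\Theta \pi(\theta) f(x|\theta)\, d\theta$, which is positive on $\cX$ and is assumed to have a first moment. We write $P(A) \defeq \int_A r\, dx$, and $A^\circ$ for the interior of $A$. Balls always have positive radius.

A {\em partition} consists of regions $U_1, \ldots, U_n$ of positive measure whose union is $\cX$ and whose pairwise intersections have measure zero. As in \cite[\S3]{dowty}, each region is a solid $d$-manifold with piecewise smooth boundary. It contains its boundary points in $\cX$, and it need not be connected. We use only the following two consequences of this definition.
\begin{itemize}
\item[(P1)] Each $U_k$ is the closure in $\cX$ of $U_k^\circ$. In particular, $U_k^\circ$ is not empty.
\item[(P2)] If $B \subseteq U_i^\circ$ is a closed ball and $j \ne i$, then replacing $U_i$ by $U_i \setminus B^\circ$ and $U_j$ by $U_j \cup B$ gives another partition with $n$ regions.
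\end{itemize}
Property (P1) is part of what it means to be a solid region. For (P2), note that $U_i^\circ$ meets no other region $U_k$, since by (P1) it would then meet $U_k^\circ$ in a set of positive measure. So the replacement just adds a smooth sphere, away from the existing boundaries, to the boundaries of two regions. No region is lost, because $U_i^\circ \setminus B$ is open and non-empty.

An {\em estimator with $n$ regions} consists of a partition, assertions $\htheta_1, \ldots, \htheta_n \in \Theta$ and coding probabilities $q_1, \ldots, q_n > 0$ with sum $1$. It determines the affine functions
$$ \lambda_k(x) \defeq \log q_k + x \cdot \htheta_k - \psi(\htheta_k), \qquad x \in \R^d. $$
Up to a discretization constant, its expected code length is
\begin{equation}\label{E:I1}
I_1 \defeq -\sum_{k=1}^n \int_{U_k} r(x) \log\big(q_k f(x|\htheta_k)\big)\, dx
= C - \sum_{k=1}^n \int_{U_k} \lambda_k\, r\, dx .
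\end{equation}
Here $C \defeq -\int_\cX r \log h\, dx$ does not depend on the estimator and, as is implicit in \cite{dowty}, is taken to be finite. The remaining integrals are finite because $r$ has a first moment. An {\em SMML estimator} is one that minimizes $I_1$ among all estimators with the same number $n$ of regions.

\section{Moving a ball between regions}
\label{S:transfer}

Minimality is used only in the following lemma.

\begin{lemma}\label{L:strict}
For an SMML estimator, $\lambda_i > \lambda_j$ everywhere on $U_i^\circ$ whenever $j \ne i$.
\end{lemma}

\begin{proof}
Suppose that $U_i^\circ$ meets $\{\lambda_j \ge \lambda_i\}$. The latter set is then a closed half-space or all of $\R^d$, so there is a closed ball $B \subseteq U_i^\circ$ on which $\lambda_j \ge \lambda_i$. Shrinking $B$ strictly reduces $P(B)$, so we may assume that $P(U_j) + P(B) \ne q_j$.

Move $B$ from $U_i$ to $U_j$ as in (P2), and call the new partition $U_1', \ldots, U_n'$. Keep the assertions, and take $p_k \defeq P(U_k')$ as the new coding probabilities. These are positive and sum to $1$, and $p_j \ne q_j$. Each $\lambda_k$ is replaced by $\lambda_k + \log(p_k/q_k)$, so by (\ref{E:I1}) the new code length $I_1'$ satisfies
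\begin{equation}\label{E:gain}
I_1 - I_1' = \int_B (\lambda_j - \lambda_i)\, r\, dx + \sum_{k=1}^n p_k \log \frac{p_k}{q_k}.
\end{equation}
The integral is non-negative by the choice of $B$. The sum is positive by Gibbs' inequality: since $\log t \le t-1$ with equality only at $t=1$, and $p_j \ne q_j$, we have $\sum_k p_k \log(q_k/p_k) < \sum_k (q_k - p_k) = 0$. Hence $I_1' < I_1$, which contradicts minimality.
\end{proof}

\section{The regions of an SMML estimator}
\label{S:convex}

The main theorem of \cite{dowty} now follows by taking closures.

\begin{theorem}\label{T:Ui}
The regions of an SMML estimator are given by
\begin{equation}\label{E:Ui}
U_i = \{ x \in \cX \mid \lambda_i(x) \ge \lambda_j(x) \mbox{ for } j = 1, \ldots, n \}.
\end{equation}
Thus every region is a convex polytope, and the assertions and coding probabilities determine the partition.
\end{theorem}

\begin{proof}
Write $V_i$ for the right-hand side of (\ref{E:Ui}). By Lemma \ref{L:strict}, (P1) and continuity, $U_k \subseteq V_k$ for every $k$.

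Conversely, let $x \in V_i$, choose $y \in U_i^\circ$ and put $x_t \defeq (1-t)x + ty$ for $0 < t \le 1$. For each $j \ne i$, the affine function $\lambda_i - \lambda_j$ is non-negative at $x$ and positive at $y$, so it is positive at $x_t$. Hence $x_t \notin V_j$, and so $x_t \notin U_j$. For small $t$, the point $x_t$ lies in the open set $\cX$ and must therefore lie in $U_i$. As $U_i$ is closed in $\cX$, letting $t \to 0$ gives $x \in U_i$.
\end{proof}

\begin{remark}
The term `convex polytope' has the meaning that (\ref{E:Ui}) gives it in \cite{dowty}, namely the part of $\cX$ lying in an intersection of finitely many closed half-spaces. Such a set may be unbounded, and it is convex in the usual sense whenever $\cX$ is. The proof does not require $\cX$ to be convex.
\end{remark}

\begin{remark}
Lemma \ref{L:strict} also shows that the assertions are distinct. Indeed, $\lambda_i - \lambda_j$ is positive on $U_i^\circ$ and negative on $U_j^\circ$, so its gradient $\htheta_i - \htheta_j$ is not zero.
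\end{remark}

\begin{remark}\label{R:measurable}
If the minimization is instead over arbitrary measurable regions, with no condition on their boundaries, then the same comparison proves (\ref{E:Ui}) up to sets of measure zero. This is the most that can hold, since $I_1$ ignores such sets.

To see this, let $E_{ij} \defeq U_i \cap \{\lambda_j \ge \lambda_i\}$ for $j \ne i$, and suppose $P(E_{ij}) > 0$. Since $P$ has a density, there is a measurable $B \subseteq E_{ij}$ with $0 < P(B) < P(U_i)$ and $P(U_j) + P(B) \ne q_j$. Moving $B$ from $U_i$ to $U_j$ gives a contradiction by (\ref{E:gain}), as before. So every $E_{ij}$ has measure zero. The claim follows because $U_i \setminus V_i \subseteq \bigcup_{j \ne i} E_{ij}$ and $V_i \setminus U_i \subseteq \bigcup_{j \ne i} E_{ji}$.
\end{remark}

\section{Comparison with earlier proofs}
\label{S:compare}

The proof in \cite{dowty} first expresses the optimal assertions and coding probabilities in terms of the partition. It then differentiates integrals over moving domains twice, uses the positive definiteness of the Hessian of $\psi$, and passes from faces to whole regions through five claims about a hyperplane arrangement. None of these steps is needed above. The variational calculation also gives the inequalities of \cite[\S5]{dowty}, which are separate results and are not treated here.

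The pointwise argument holds the assertions and coding probabilities fixed and sends every $x$ to an index that maximizes $\lambda_k(x)$. This cannot increase (\ref{E:I1}). Two further points must be settled before it proves Theorem \ref{T:Ui}, even up to sets of measure zero.

First, the reassigned partition has to be an allowed competitor. It is not known in advance that every $V_k$ has positive measure, so the reassignment might leave fewer than $n$ regions, whereas minimality is assumed only among estimators with exactly $n$.

Second, the argument only gives $U_i \subseteq V_i$ almost everywhere. The reverse inclusion fails if two of the $\lambda_k$ coincide, and the usual optimality conditions allow this. For example, take $(X|\theta) \sim N_2(\theta, I)$ and $\theta \sim N_2(0, 4I)$, so that $\psi(\theta) = \frac12 \|\theta\|^2$. Let $U_1$ be the closed disc about the origin with $P(U_1) = \frac12$, let $U_2$ be the closure of its complement, and put
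$$ q_1 = q_2 = \tfrac12, \qquad \htheta_1 = \htheta_2 = 0. $$
Then $\lambda_1 = \lambda_2$, so the partition is optimal for these parameters. The parameters are also optimal for this partition, because $\int_{U_k} x\, r\, dx = 0$ and so (\ref{E:I1}) becomes
$$ I_1 = C - \tfrac12 \log(q_1 q_2) + \tfrac14 \big( \|\htheta_1\|^2 + \|\htheta_2\|^2 \big). $$
Yet $V_1 = V_2 = \R^2$, and $U_2$ is not convex. To exclude this estimator, a proof must use a competitor that differs from it in both the partition and the parameters. The pointwise argument alone is therefore not enough.

Both points can be repaired by additional arguments, but the comparison in Lemma \ref{L:strict} makes the repairs and the global reassignment unnecessary. Moving a ball cannot empty a region or spoil its boundary. The sum in (\ref{E:gain}) is strictly positive, so ties are not a separate case. Nor is there any need to prove first that $q_k = P(U_k)$, or to know anything about the optimal assertions.

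\section{Summary}
\label{S:conclusion}

If a rival assertion is at least as cheap as the assigned one at an interior point of a region, then giving it a small ball and resetting the coding probabilities shortens the expected code length. Hence each assertion of an SMML estimator is strictly the cheapest throughout the interior of its own region. For an exponential family the costs differ by affine functions, and taking closures identifies the regions with the polytopes (\ref{E:Ui}), in every dimension and for every number of regions.

\end{document}
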